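# Acknowledgments vs. Packet Copies in Mean-Square Stabilization of Minimum Phase Plants over a Channel with Random Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how much acknowledgments and nonlinear control can gain over a channel with random delays. The plant is single-input single-output, unstable and minimum phase. It has no pole on the unit circle, and no unstable pole is canceled by the mean channel. The delays are bounded and i.i.d., and a fixed receiver applies a weighted sum of the packets that arrive at each instant. Two designs are compared. The first is an arbitrary causal controller that is told of each arrival as soon as that arrival can affect the plant output. The second is a linear time-invariant (LTI) controller that gets no acknowledgment but sends $N$ independently delayed copies of each packet.

For given receiver weights, some $N$ lets the second design stabilize whatever the first can, for all plants and delay distributions, if and only if the moduli of the weights do not increase with the delay. In that case one absolute number of copies suffices. For such weights and plants with one unstable pole, the least sufficient number is exactly three. For plants of any order, nonnegative nonincreasing weights and a unimodal mean impulse response of the channel, it is exactly four. The examples that need four copies have a nonminimum phase mean channel. The bound for arbitrary delay distributions rests on the corona theorem, and its best value is not determined.

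## 1. Introduction

When a control signal crosses a packet network, its samples may be delayed, reordered or lost. Random delay models have been used for controller design in [1], for the stability analysis of sequence-based control in [2], and in many other works. An important protocol choice is whether the controller is told which packets have arrived. Acknowledgments need a reliable return link, so it is useful to know how much they can gain.

For packet dropout, acknowledged and unacknowledged protocols were compared in [3, 4]. If a single-input plant is minimum phase with relative degree one, acknowledgments do not change the critical dropout rate, since an LTI controller already attains it [5]. The LTI theory of memoryless multiplicative channels was developed further in [6], and redundant transmission over lossy links was studied in [7].

For random delays the two protocols have been treated separately. Optimal sequence-based controllers with acknowledgments were derived in [8]. Without acknowledgments, Su, Li and Lu [9] considered a receiver that applies a linear combination of the arriving packets. They introduced the *frequency response of variation* of the channel. From it they obtained an index, denoted here by $J_L$, such that a minimum phase plant is mean-square stabilizable by an LTI controller if and only if $J_L<1$. The result was extended to multivariable and nonminimum phase plants in [10]. Both criteria concern LTI controllers only. To our knowledge, it has not been asked how far they can be from the limit for all controllers.

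In this work we answer that question for the model of [9]. Arbitrary controllers with acknowledgments have their own index $J_A\le J_L$. The ratio $J_L/J_A$ has an operational meaning, because sending $N$ independently delayed copies of each packet divides $J_L$ by $N$. Let $\alpha_i$ be the weight of a packet with delay $i$, and let $p_i$ be the probability of that delay. Under the assumptions of Section 2, we prove the following.

- If $|\alpha_i|$ is nonincreasing, then $J_L\le C_0J_A$ for an absolute constant $C_0$. It does not depend on the plant, its order, the weights, the delay distribution or the largest delay. For any other weights, no fixed number of copies can replace acknowledgments.
- If $|\alpha_i|$ is nonincreasing and the plant has one unstable pole, then $J_L\le 3J_A$, and the constant $3$ is best possible.
- If $\alpha_i$ is nonnegative and nonincreasing and $\alpha_ip_i$ is unimodal, then $J_L\le 4J_A$ for plants of any order. Four copies suffice in this class, and three do not.

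Unlike [9], we allow the mean channel to be nonminimum phase. This freedom is used in the examples whose ratio approaches or exceeds $3$. We also show that two copies can fail when the mean channel is minimum phase.

The results resemble the theorem of Pinsker and Ebert that feedback at most doubles the capacity of a colored Gaussian channel (see [11]), although the arguments are unrelated. The two indices are obtained by standard tools: minimum energy control [12], a predictor transformation in the manner of [13], and completion of squares. The contribution is their comparison. We reduce it to extending a sequence from the half-line with little energy, a discrete relative of the extension problem for nonlocal quadratic forms [14, 15].

Section 2 describes the system and the two designs. Section 3 derives the two indices, and Section 4 compares them. Section 5 finds the least numbers of copies. Examples and conclusions are given in Sections 6 and 7.

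We write $w=z^{-1}$ and regard channel and closed-loop transfer functions as functions of $w$. The Hardy spaces $\mathcal H_2$ and $\mathcal H_\infty$ refer to the open unit disc $\mathbb D$ in this variable. A polynomial is *outer* if it has no zero in $\mathbb D$, and outer spectral factors are taken positive at $0$. We write $|\xi|_X^2=\xi^{\mathsf T}X\xi$, and $\|\cdot\|$ is the norm of $\ell^2$ or $\mathcal H_2$.

The shift $f(k)\mapsto f(k+1)$ is denoted by $T$ on $\ell^2(\mathbb Z_+)$, where $\mathbb Z_+=\{0,1,\dots\}$, and by $U$ on $\ell^2(\mathbb Z)$. An *extension* of $f\in\ell^2(\mathbb Z_+)$ is any $\tilde f\in\ell^2(\mathbb Z)$ that agrees with $f$ on $\mathbb Z_+$. For $\varphi\in\mathcal H_\infty$, the operator $\varphi(U)$ is a Fourier multiplier, and $\varphi(T)f$ is the restriction of $\varphi(U)\tilde f$ to $\mathbb Z_+$ for every extension $\tilde f$.

## 2. Problem Formulation

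A controller reads the output $y$ of a discrete-time plant $P$ and sends a real number $u(n)$ at each time $n\ge0$. This packet arrives at time $n+\tau_n$, where $\tau_n\in\{0,\dots,\bar\tau\}$. As in [9], the receiver has fixed real weights $\alpha_0,\dots,\alpha_{\bar\tau}$ and produces

$$u_d(k)=\sum_{i=0}^{\bar\tau}\alpha_i\,\mathbf 1\{\tau_{k-i}=i\}\,u(k-i).\tag{1}$$

The plant input is $u_d+v$, where $v$ is a disturbance. The system is at rest at time $0$, and all signals vanish at negative times. Packet loss is modeled by $\alpha_{\bar\tau}=0$. Equal weights describe a receiver that does not read time stamps. The *mean channel* is

$$H(w)=\sum_i\alpha_ip_iw^i,\qquad p_i=\Pr\{\tau_n=i\}.$$

The following assumptions are in force throughout.

**Assumption 1.** The delays are i.i.d., and $\bar\tau$ is the largest delay of positive probability.

**Assumption 2.** The disturbance is i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and is independent of the delays.

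**Assumption 3.** The plant $P(z)$ is scalar and real-rational, with relative degree $r\ge1$. Its finite zeros lie in $|z|<1$. It has no pole on $|z|=1$ and at least one in $|z|>1$. At each unstable pole $\lambda$, $H(1/\lambda)\ne0$.

The closed loop is called *mean-square stable* if $u(k)$ and the state of a minimal realization of $P$ have bounded second moments.

**Definition 1.** In *transmission with $N$ copies*, each $u(n)$ is sent $N$ times. All copies have independent delays with distribution $(p_i)$, independent of $v$. The receiver gives weight $\alpha_i/N$ to a copy with delay $i$. The system is *LTI stabilizable with $N$ copies* if some proper real-rational controller $u=Ky$ internally stabilizes the nominal loop formed by $K$, $H$ and $P$, and makes the actual closed loop mean-square stable.

For $N=1$ this is the notion studied in [9].

**Definition 2.** Let $\mathcal F_k$ be generated by the variables $v(n)$ with $n\le k-r$, the events $\{\tau_n=i\}$ with $n+i\le k-r$, and an independent random seed. The system is *stabilizable with acknowledgments* if, with one copy of each packet, some control with $\mathcal F_k$-measurable $u(k)$ makes the closed loop mean-square stable.

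**Remark 1.** The output $y(k)$ depends only on plant inputs up to time $k-r$. Hence Definition 2 covers every causal output feedback law, including nonlinear, time-varying and randomized ones. Conversely, a controller that reads $y$ and is told of each arrival $r$ steps later can compute $v(k-r)$ recursively, so it has the information in $\mathcal F_k$. For $r=1$ this is the usual acknowledged protocol with full knowledge of the state. The receiver has no buffer in either definition.

Our problem is to find the numbers $N$ for which stabilizability with acknowledgments implies LTI stabilizability with $N$ copies.

## 3. Mean-square Stabilizability with and without Acknowledgments

The energy spectral density of the channel uncertainty is the variance of $\alpha_\tau w^\tau$ for $|w|=1$, where $\tau$ is a generic delay. As observed in [9, Lemma 2], it is a sum of squares. Thus its outer polynomial factor $\Phi$ satisfies

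$$|\Phi(w)|^2=\sum_{i<j}|\varphi_{ij}(w)|^2\quad(|w|=1),\qquad \varphi_{ij}(w)=\sqrt{p_ip_j}\,(\alpha_i-\alpha_jw^{j-i}).\tag{2}$$

We set $\Phi=0$ if the sum vanishes identically. The frequency response of variation is $\Phi/H$.

Write the unstable part of the plant as

$$x(k+1)=Ax(k)+B\big(u_d(k)+v(k)\big),\tag{3}$$

where $(A,B)$ is controllable and all eigenvalues of $A$ lie outside the unit circle. The stable part has bounded second moments whenever $u$ does. Define

$$X=\Big(\sum_{k\ge1}A^{-k}BB^{\mathsf T}(A^{\mathsf T})^{-k}\Big)^{-1},\qquad \beta=1+B^{\mathsf T}XB,\qquad F=-\beta^{-1}B^{\mathsf T}XA,$$

$$b=A^{r-1}H(A^{-1})^{-1}B,\qquad f(k)=\sqrt\beta\,FA^{-k-1}b\quad(k\ge0).\tag{4}$$

Both indices will be quadratic forms in the sequence $f$.

**Lemma 1.** *The matrix $A_F=A+BF$ is stable. For every vector $\xi$ and scalar $u$,*

$$|A\xi+Bu|_X^2+u^2=|\xi|_X^2+\beta(u-F\xi)^2,\tag{5}$$

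$$|\xi|_X^2=\sum_{k\ge0}(FA_F^k\xi)^2=\beta\sum_{k\ge0}(FA^{-k-1}\xi)^2.\tag{6}$$

*In particular, $|\varphi(A^{-1})b|_X=\|\varphi(T)f\|$ for every real polynomial $\varphi$.*

*Proof.* We have $AX^{-1}A^{\mathsf T}=X^{-1}+BB^{\mathsf T}$. Inversion gives

$$(A^{\mathsf T})^{-1}XA^{-1}=X-\beta^{-1}XBB^{\mathsf T}X.$$

It follows that $A^{\mathsf T}XA=X+\beta F^{\mathsf T}F$ and $A_F=X^{-1}(A^{\mathsf T})^{-1}X$. The first identity gives (5) and, by iteration, the second sum in (6). The second identity shows that $A_F$ is stable. Iterating (5) with $u=F\xi$ gives the first sum in (6). For the last claim take $\xi=\varphi(A^{-1})b$. ∎

Define the *LTI index*

$$J_L=\|\Phi(T)f\|^2.\tag{7}$$

For $N=1$ and minimum phase $H$, the next lemma is [9, Theorem 2]; see also [10]. We include a proof that covers all $N$ and $H$.

**Lemma 2.** *The system is LTI stabilizable with $N$ copies if and only if $J_L<N$.*

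*Proof.* Let $K$ stabilize the nominal loop, and let $g$ be the impulse response of $G=KP/(1-HKP)$. Then

$$u(k)=(g*v)(k)+\sum_{n<k}u(n)\,\epsilon_n(k-n),$$

where $\epsilon_n(l)$ is the average, over the copies of packet $n$, of $\alpha_\tau g(l-\tau)$ minus its mean. Since $u(n)$ depends only on $v$ and the delays of earlier packets, all these terms are orthogonal. Hence $s(k)=\mathbf E\,u(k)^2$ satisfies

$$s(k)=\sigma^2\sum_{l\le k}g(l)^2+\sum_{n<k}a(k-n)s(n),\qquad a(l)=\frac1N\operatorname{Var}\big(\alpha_\tau g(l-\tau)\big).$$

By (2) and Parseval's identity, $\sum_la(l)=\|\Phi G\|^2/N$.

If this sum is less than one, $s$ is bounded by induction. The state then has bounded second moments, because the nominal loop is stable. If the sum is at least one, Fatou's lemma gives $\liminf s\ge\sigma^2\|G\|^2+\liminf s$. Since $G\neq0$, $s$ is unbounded. It remains to show that $\inf_K\|\Phi G\|^2=J_L$.

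Because $P$ is minimum phase, the achievable $G$ are the real-rational functions in $w^r\mathcal H_\infty$ for which $1+HG$ vanishes at the reciprocals of the unstable poles, with multiplicity. The controller is $K=G/(P(1+HG))$. Write $G=w^{r-1}G_1$. By controllability the conditions become

$$G_1(0)=0,\qquad G_1(A^{-1})B=-b.$$

Thus $Z=\Phi G_1$ satisfies $Z(0)=0$ and $Z(A^{-1})B=-\Phi(A^{-1})b$. The Gramian of this constraint is $X^{-1}$. The least value of $\|Z\|^2$ over its solutions in $\mathcal H_2$ is therefore $|\Phi(A^{-1})b|_X^2=J_L$.

These solutions form a coset of $w\det(I-wA)\,\mathcal H_2$. Any polynomial multiple of $w\det(I-wA)$ may be added to $G_1$, and polynomial multiples of an outer $\Phi$ are dense in $\mathcal H_2$. So the least value is approached by achievable $G$. The case $\Phi=0$ is trivial. ∎

For the acknowledged system, let

$$\pi_j=\Pr\{\tau\ge j\},\qquad m_j(w)=\mathbf E\{\alpha_\tau w^{\tau-j}\mid\tau\ge j\}\qquad(0\le j\le\bar\tau),$$

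so that $m_0=H$. Define the *acknowledged index*

$$J_A=\sum_{j<\bar\tau}c_j\|\psi_j(T)f\|^2,\qquad c_j=\frac{p_j\pi_{j+1}}{\pi_j},\qquad \psi_j=\alpha_j-wm_{j+1}.\tag{8}$$

**Lemma 3.** *The system is stabilizable with acknowledgments if and only if $J_A<1$.*

*Proof.* Replace $x(k)$, $v(k)$ and $\tau_n$ by $x(k-r+1)$, $v(k-r+1)$ and $\tau_n+r-1$, and shift the weights accordingly. This preserves (3), replaces $H$ by $w^{r-1}H$, and produces the information pattern with $r=1$. The quantities $b$, $f$ and $J_A$ are unchanged. The disturbance now vanishes in the first $r-1$ steps, which does not affect the argument. So assume $r=1$.

Let $e_j(n)=\mathbf 1\{\tau_n=j\}-(p_j/\pi_j)\mathbf 1\{\tau_n\ge j\}$. Since $\pi_jm_j=p_j\alpha_j+\pi_{j+1}wm_{j+1}$, we have for $j<\bar\tau$

$$\alpha_j\mathbf 1\{\tau_n=j\}+wm_{j+1}\mathbf 1\{\tau_n>j\}=m_j\mathbf 1\{\tau_n\ge j\}+\psi_je_j(n).\tag{9}$$

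Add to the state the expected effect of the packets in flight:

$$\xi(k)=H(A^{-1})^{-1}\Big[x(k)+\sum_{j=1}^{\bar\tau}\mathbf 1\{\tau_{k-j}\ge j\}\,u(k-j)\,A^{-1}m_j(A^{-1})B\Big].$$

This vector is $\mathcal F_k$-measurable. From (3), (9) and $m_{\bar\tau}=\alpha_{\bar\tau}$, we obtain

$$\xi(k+1)=A\xi(k)+Bu(k)+\omega(k),$$

$$\omega(k)=b\,v(k)+\sum_{j<\bar\tau}u(k-j)\,e_j(k-j)\,\psi_j(A^{-1})b.$$

Given $\mathcal F_k$, the variables $v(k)$ and $e_j(k-j)$ are independent and have mean zero. Also $\tau_n$ is independent of $\mathcal F_n$. Hence $\mathbf E\{u(n)^2e_j(n)^2\}=c_js(n)$, where $s(n)=\mathbf E\,u(n)^2$.

Suppose that the loop is mean-square stable. Then $s(k)$ and $V(k)=\mathbf E|\xi(k)|_X^2$ are bounded, and (5) gives

$$V(k+1)+s(k)\ge V(k)+\sigma^2|b|_X^2+\sum_{j<\bar\tau}c_j\|\psi_j(T)f\|^2s(k-j).$$

Summing over $k<n$ yields

$$(1-J_A)\sum_{k<n}s(k)\ge n\sigma^2|b|_X^2-O(1).$$

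Since $b\ne0$, this forces $J_A<1$.

Conversely, let $J_A<1$ and take $u=F\xi$. Then $u(k)=\sum_{l<k}FA_F^l\,\omega(k-1-l)$. Orthogonality and (6) give

$$s(k)\le\sigma^2|b|_X^2+J_A\max_{n<k}s(n).$$

Hence $s$ is bounded, and so are the second moments of $\omega$, $\xi$ and $x$. ∎

**Remark 2.** For pure dropout, $\bar\tau=1$ and $\alpha_1=0$. Then $\Phi^2=c_0\psi_0^2$, so $J_A=J_L$. A gap can appear only when the delay itself is random.

## 4. Acknowledgments vs. Packet Copies

The index $J_L$ is built from the spectral factor of the whole sum (2). We compare it with the index obtained term by term,

$$J_P=\sum_{i<j}\|\varphi_{ij}(T)f\|^2.$$

**Lemma 4.** *With the infimum taken over all extensions of $f$,*

$$J_L=\inf_{\tilde f}\sum_{i<j}\|\varphi_{ij}(U)\tilde f\|^2.\tag{10}$$

*Moreover,*

$$J_P\le J_A\le\min\{J_L,\ J_P/p_{\bar\tau}\}.\tag{11}$$

*Proof.* By (2), the sum in (10) equals $\|\Phi(U)\tilde f\|^2$. The part of this squared norm on $\mathbb Z_+$ is $J_L$. Identify a sequence $g$ supported on the negative integers with $\sum_{l\ge0}g(-1-l)w^l$. Then $\Phi(U)$ acts as multiplication by $\Phi$, which has dense range unless $\Phi=0$. So the part on the negative integers can be made arbitrarily small. This proves (10).

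Fix a real extension and put $Z_n=\alpha_\tau\tilde f(n+\tau)$. For $j<\bar\tau$, the law of total variance gives

$$\pi_j\operatorname{Var}(Z_n\mid\tau\ge j)=c_j\big[(\psi_j(U)\tilde f)(n+j)\big]^2+\pi_{j+1}\operatorname{Var}(Z_n\mid\tau\ge j+1).$$

Let $l(n)=\max\{0,-n\}$. Sum over $l(n)\le j<\bar\tau$ and then over $n\ge-\bar\tau$. The result is

$$
\begin{aligned}
J_A&=\sum_{n\ge-\bar\tau}\pi_{l(n)}\operatorname{Var}\big(Z_n\mid\tau\ge l(n)\big)\\
&=\sum_{n\ge-\bar\tau}\frac1{\pi_{l(n)}}\sum_{l(n)\le i<j}p_ip_j\big(\alpha_if(n+i)-\alpha_jf(n+j)\big)^2.
\end{aligned}
$$

The first expression is at most $\sum_{n\in\mathbb Z}\operatorname{Var}Z_n$, which is the sum in (10). Thus $J_A\le J_L$. The second expression becomes $J_P$ when the factors $1/\pi_{l(n)}$ are removed, and these factors lie in $[1,1/p_{\bar\tau}]$. ∎

The next lemma is the key estimate. Its proof extends a decaying exponential to the left at twice the decay rate.

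**Lemma 5.** *Let $\varphi_\nu(w)=a_\nu(1-\zeta_\nu w^{l_\nu})$ be finitely many complex polynomials with $|\zeta_\nu|\le1$ and $l_\nu\ge1$. If a polynomial $\Phi$ satisfies $|\Phi|^2=\sum_\nu|\varphi_\nu|^2$ on the unit circle, then*

$$|\Phi(w)|^2\le3\sum_\nu|\varphi_\nu(w)|^2,\qquad w\in\mathbb D.\tag{12}$$

*Proof.* The hypotheses are invariant under rotations of $w$. By continuity it is enough to treat $w=\rho\in(0,1)$. Let

$$g(k)=\sqrt{1-\rho^2}\,\rho^k\quad(k\ge0),\qquad g(k)=\sqrt{1-\rho^2}\,\rho^{-2k}\quad(k<0).$$

Then

$$|\Phi(\rho)|^2=\sum_{k\ge0}|(\Phi(U)g)(k)|^2\le\|\Phi(U)g\|^2=\sum_\nu\|\varphi_\nu(U)g\|^2.$$

It therefore suffices to prove, for $l\ge1$, $t=\rho^l$ and $|\zeta|\le1$, that

$$\|g-\zeta U^lg\|^2\le3|1-\zeta t|^2.\tag{13}$$

Put $M=1+\rho+\rho^2$ and $L=\rho/(1+\rho^2)$. Summing geometric series gives

$$\|g\|^2=M(1-L)=\frac{1+\rho^2+\rho^4}{1+\rho^2}\le\frac32,$$

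$$\langle U^lg,g\rangle=t+t(1-t)\rho(1+\rho)+\frac{t^2\rho^4}{1+\rho^2}=M(t-Lt^2).$$

On $|\zeta|=1$ both sides of (13) are affine in $\operatorname{Re}\zeta$, so it is enough to check $\zeta=\pm1$. For $\zeta=-1$ the left side is at most $3+6t\le3(1+t)^2$. For $\zeta=1$ it equals $2M(1-t)(1-L-Lt)$, so we need

$$2M(1-L-Lt)\le3(1-t)\qquad(0\le t\le\rho).$$

This inequality is affine in $t$. At $t=0$ it says $\|g\|^2\le3/2$. At $t=\rho$ it reduces to $2(1+\rho+\rho^2)\le3(1+\rho^2)$, that is, $(1-\rho)^2\ge0$.

Finally, for $|\zeta|=1$ and $0\le s\le1$,

$$\|g-s\zeta U^lg\|^2=s\|g-\zeta U^lg\|^2+(1-s)^2\|g\|^2,$$

$$|1-s\zeta t|^2=s|1-\zeta t|^2+(1-s)(1-st^2).$$

Since $1-st^2\ge1-s$, (13) holds on the whole closed disc. ∎

To pass from one pole to any number of poles we use Carleson's corona theorem [16]. We need the version whose bound is independent of the number of functions, due to Rosenblum [17] and Tolokonnikov [18]. Explicit bounds are given in [19].

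**Lemma 6 (corona theorem).** *For each $\delta\in(0,1)$ there is $C(\delta)<\infty$ with the following property. If finitely many $\theta_\nu\in\mathcal H_\infty$ satisfy $\delta^2\le\sum_\nu|\theta_\nu|^2\le1$ in $\mathbb D$, then there are $g_\nu\in\mathcal H_\infty$ with $\sum_\nu g_\nu\theta_\nu=1$ and $\sum_\nu|g_\nu|^2\le C(\delta)$ in $\mathbb D$.*

Set $C_0=C(1/\sqrt3)$. A finite sequence is called *unimodal* if it is nondecreasing up to some index and nonincreasing afterwards. Poles are counted with multiplicity.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $|\alpha_0|\ge|\alpha_1|\ge\dots\ge|\alpha_{\bar\tau}|$.*

1. *For every plant and delay distribution, $J_A\le J_L\le C_0J_A$.*
2. *If the plant has one unstable pole, then $J_L\le3J_A$.*
3. *If the weights are nonnegative and $(\alpha_ip_i)$ is unimodal, then $J_L\le4J_A$.*

*Proof.* By (11), it suffices to prove the upper bounds with $J_P$ in place of $J_A$. We may assume $\Phi\ne0$. The ordering of the weights makes Lemma 5 applicable to the $\varphi_{ij}$.

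*Part 1.* Let $\theta_{ij}=\varphi_{ij}/\Phi$. These rational functions have no poles in $\mathbb D$. By (2) they are bounded on the unit circle, where $\sum|\theta_{ij}|^2=1$. The maximum principle and (12) give

$$\tfrac13\le\sum_{i<j}|\theta_{ij}|^2\le1\quad\text{in }\mathbb D.$$

Lemma 6 now provides $g_{ij}\in\mathcal H_\infty$ with $\Phi=\sum g_{ij}\varphi_{ij}$ and $\sum|g_{ij}|^2\le C_0$. Put $y_{ij}=\varphi_{ij}(T)f$, extended by zero to $\mathbb Z$. The Cauchy–Schwarz inequality on the unit circle gives

$$J_L=\Big\|\sum_{i<j}g_{ij}(T)y_{ij}\Big\|^2\le\Big\|\sum_{i<j}g_{ij}(U)y_{ij}\Big\|^2\le C_0\sum_{i<j}\|y_{ij}\|^2=C_0J_P.$$

*Part 2.* If $\lambda$ is the only unstable pole, then $Tf=\lambda^{-1}f$. The claim is (12) at $w=1/\lambda$, multiplied by $\|f\|^2$.

*Part 3.* Let $h_i=\alpha_ip_i$, with $h_i=0$ outside $\{0,\dots,\bar\tau\}$. Put

$$q(l)=\sum_ih_ih_{i+l},\qquad d=\sum_{i<j}p_ip_j(\alpha_i-\alpha_j)^2,$$

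and define

$$\mathcal E_q(f)=\sum_{l\ge1}q(l)\|f-T^lf\|^2.\tag{14}$$

For real $x$ and $y$,

$$(\alpha_ix-\alpha_jy)^2=\alpha_i\alpha_j(x-y)^2+(\alpha_i-\alpha_j)(\alpha_ix^2-\alpha_jy^2).$$

Since $T$ is a contraction and $U$ is unitary, this identity gives

$$J_P\ge\mathcal E_q(f)+d\|f\|^2,$$

$$\sum_{i<j}\|\varphi_{ij}(U)\tilde f\|^2=\sum_{l\ge1}q(l)\|\tilde f-U^l\tilde f\|^2+d\|\tilde f\|^2.$$

The level sets $I_s=\{i:h_i>s\}$, $s>0$, are nested intervals of integers, and

$$q(l)=\int_0^\infty\!\!\int_0^\infty\#\big(I_s\cap(I_{s'}-l)\big)\,ds\,ds'.$$

The overlap of two initially nested intervals cannot grow as the shift $l\ge0$ increases. Hence $q$ is nonincreasing.

We now use even reflection, as in the classical extension of fractional Sobolev functions [14]. Let $\tilde f(-1-k)=f(k)$ for $k\ge0$. By (10),

$$J_L\le2\mathcal E_q(f)+\sum_{k,n\ge0}q(k+n+1)\big(f(k)-f(n)\big)^2+2d\|f\|^2.$$

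Since $q(k+n+1)\le q(|k-n|)$, the middle sum is at most $2\mathcal E_q(f)$. Thus $J_L\le4J_P$. ∎

**Remark 3.** Theorem 1 turns the criterion of [9] into a converse for all controllers. For instance, in the setting of part 3, $J_L\ge4$ implies that no causal controller stabilizes the system with one copy of each packet, even with acknowledgments.

The ordering of the weights cannot be weakened.

**Theorem 2.** *Suppose that $|\alpha_i|<|\alpha_j|$ for some $i<j$. For every $N$ there are a delay distribution on $\{i,j\}$ and a plant satisfying Assumption 3 such that $J_A<1$ and $J_L\ge N$.*

*Proof.* Put $l=j-i$. For a distribution on $\{i,j\}$, (8) gives $J_A=\|\varphi_{ij}(T)f\|^2$.

First let $\alpha_i\ne0$, and take $p_i=p_j=1/2$. Choose $\lambda$ with $\lambda^l=\alpha_j/\alpha_i$, so that $|\lambda|>1$. Let the unstable poles be simple and consist of $\lambda$, together with $\bar\lambda$ if $\lambda$ is not real. Then $H(1/\lambda)=\alpha_i\lambda^{-i}\neq0$ and $\varphi_{ij}(A^{-1})=0$. Hence $J_A=0$ for every relative degree $r$. On the other hand $\Phi(A^{-1})$ is invertible, so

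$$J_L=|A^{r-1}\Phi(A^{-1})H(A^{-1})^{-1}B|_X^2\to\infty\qquad(r\to\infty).$$

Now let $\alpha_i=0$, and take $P=1/(z-\lambda)$ with $\lambda=(2N)^{1/(2l)}$. Here $X=\lambda^2-1$ and $\Phi=\sqrt{p_ip_j}\,|\alpha_j|$. Therefore

$$J_L=(\lambda^2-1)\lambda^{2j}p_i/p_j,\qquad J_A=\lambda^{-2l}J_L.$$

Choose $p_i/p_j$ so that $J_L=N$. Then $J_A=1/2$. ∎

Lemmas 2 and 3 translate the two theorems as follows.

**Corollary 1.** *Fix the weights. There is an $N$ such that stabilizability with acknowledgments implies LTI stabilizability with $N$ copies, for all plants and delay distributions satisfying Assumptions 1–3, if and only if $|\alpha_i|$ is nonincreasing. In that case $N=\lceil C_0\rceil$ works.*

## 5. The Least Number of Copies

All weights in this section equal one. For a nonzero, finitely supported sequence $q(l)\ge0$, $l\ge1$, let $\mathcal E_q$ be given by (14). Let $\Phi_q$ be the outer factor of $\sum_lq(l)|1-w^l|^2$. We use the Poisson formula for outer functions,

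$$\log\Phi_q(t)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-t^2}{|e^{\mathrm i\theta}-t|^2}\log|\Phi_q(e^{\mathrm i\theta})|^2\,d\theta,\qquad0<t<1.\tag{15}$$

We also use the following factorization on the unit circle, valid for $s\ge0$:

$$|1-w|^2+4s^2=|a-w/a|^2,\qquad a=s+\sqrt{1+s^2}.\tag{16}$$

The next lemma turns any test sequence into a networked system. The channel has a long latency and occasional early arrivals.

**Lemma 7.** *Let $q$ as above be nonincreasing, and let $\gamma>0$. Suppose that a real $f_*\in\ell^2(\mathbb Z_+)$ satisfies $\|\Phi_q(T)f_*\|^2>\gamma\,\mathcal E_q(f_*)$. Then there are a unimodal delay distribution and a plant of relative degree one, satisfying Assumption 3, with $J_A<1$ and $J_L>\gamma$. If $f_*(k)=t^k$ with $0<t<1$, the plant can be taken to have one unstable pole.*

*Proof.* Consider real sequences of the form

$$f_*(k)=\sum_{j=1}^nd_j\lambda_j^{-k},\qquad d_j\ne0,\tag{17}$$

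where the $\lambda_j$ are distinct, nonreal, closed under conjugation and of common modulus $\mu=2$. These sequences are dense in real $\ell^2(\mathbb Z_+)$. Indeed, the generating function of a sequence orthogonal to all of them vanishes on an arc of $|w|=1/2$. By continuity we may assume that $f_*$ has the form (17). In the case $f_*(k)=t^k$, take instead $n=1$ and $\lambda_1=\mu=1/t$.

Since $\mathcal E_q(f_*)>0$, we can rescale $f_*$ so that

$$\mathcal E_q(f_*)<1,\qquad\|\Phi_q(T)f_*\|^2>\gamma.\tag{18}$$

For a plant with $r=1$ and simple unstable poles $\lambda_j$, formula (4) reads

$$f(k)=\sum_j\frac{\kappa_j}{H(1/\lambda_j)}\,\lambda_j^{-k}.$$

The $\kappa_j$ depend only on the poles, and do so continuously, as one sees by taking $(A,B)$ in companion form. They are nonzero, because $(A,B)$ is controllable and $(F,A)$ is observable by (6). In the one-pole case, change the sign of $f_*$ if necessary so that $d_1/\kappa_1>0$.

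For a large integer $D$, put $\varepsilon=\mu^{-2D}$, $\bar\tau=D$ and

$$p_{D-l}=\varepsilon q(l)\quad(1\le l\le D),\qquad p_D=1-\varepsilon\sum_lq(l).$$

This distribution is nondecreasing, hence unimodal. Choose $\lambda_{j,D}$, closed under conjugation, so that

$$\lambda_{j,D}^D=\mu^Dd_j/\kappa_j,\qquad\lambda_{j,D}\to\lambda_j.$$

This is possible because consecutive $D$th roots differ in argument by $2\pi/D$. Take the plant $P=z^{n-1}/\prod_j(z-\lambda_{j,D})$.

Near the points $1/\lambda_j$ we have $H(w)=w^D(1+O(\varepsilon))$. Thus Assumption 3 holds for large $D$, and $\sqrt\varepsilon\,f\to f_*$ in $\ell^2$.

Let $q_D(l)=\sum_ip_ip_{i+l}$ for $l\ge1$. Then $J_P=\mathcal E_{q_D}(f)$ and $\Phi=\Phi_{q_D}$. The sequences $q_D/\varepsilon$ are supported in a fixed finite set and converge to $q$. Hence $J_P\to\mathcal E_q(f_*)$. Since $p_D\to1$, (11) shows that $J_A$ has the same limit.

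The polynomials $\Phi/\sqrt\varepsilon$ have bounded degrees and coefficients. Each limit point has modulus $|\Phi_q|$ on the unit circle and is outer by Hurwitz's theorem, so it equals $\Phi_q$. Hence $J_L\to\|\Phi_q(T)f_*\|^2$. The lemma follows from (18). ∎

**Theorem 3.** *Let all weights equal one. Systems satisfying Assumptions 1–3 exist with each of the following properties.*

1. *For any given $\gamma<3$: the plant has one unstable pole, $r=1$, the delay distribution is unimodal, $J_A<1$ and $J_L>\gamma$.*
2. *The plant has $r=1$, the delay distribution is unimodal, $J_A<1$ and $J_L>3.1$.*
3. *The plant has one unstable pole, the mean channel is minimum phase, $J_A<1$ and $J_L>2$.*

*Proof. Part 1.* Fix $\eta\in(0,1)$, and let $t=1-\eta$ and $f_*(k)=t^k$. Take

$$q_m(l)=\mathbf 1\{l=1\}+2\eta^2/m\quad(1\le l\le m),\qquad q_m(l)=0\quad(l>m).$$

On the unit circle, $|\Phi_{q_m}|^2$ lies between $|1-w|^2$ and $12$. It tends to $|1-w|^2+4\eta^2$ for $w\ne1$. By (15), (16) and dominated convergence,

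$$\Phi_{q_m}(t)\to a-t/a=\eta(2+1/a),\qquad a=\eta+\sqrt{1+\eta^2}.$$

Also $\sum_lq_m(l)(1-t^l)^2\to3\eta^2$. Therefore

$$\frac{\|\Phi_{q_m}(T)f_*\|^2}{\mathcal E_{q_m}(f_*)}\to\frac{(2+1/a)^2}{3}.$$

The right side tends to $3$ as $\eta\to0$, and Lemma 7 applies.

*Part 2.* We use a power-law kernel and a test sequence close to a power, as is done for fractional Hardy inequalities [20]. Define $q$ by

$$\sum_{l\ge1}q(l)w^l=1-(1-w)^{2/3}.$$

Then $q(1)=2/3$ and $q(l+1)/q(l)=(l-2/3)/(l+1)$. So $q$ is positive and decreasing, with sum one. On the unit circle $|\arg(1-w)|\le\pi/2$, which gives

$$\sum_lq(l)|1-w^l|^2=2\operatorname{Re}(1-w)^{2/3}\ge|1-w|^{2/3}.$$

Let $q_m$ be the truncation of $q$ to $l\le m$. By (15) and monotone convergence, $\lim_m\Phi_{q_m}(t)\ge(1-t)^{1/3}$ for $0<t<1$. For $f_*(k)=\sum_{j=1}^nd_jt_j^k$ with $d_j>0$ and $0<t_j<1$, it follows that

$$\lim_m\|\Phi_{q_m}(T)f_*\|^2\ge\sum_{i,j}d_id_j\frac{(1-t_i)^{1/3}(1-t_j)^{1/3}}{1-t_it_j},\tag{19}$$

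$$\mathcal E_{q_m}(f_*)\le\sum_{i,j}d_id_j\frac{(1-t_i)^{2/3}+(1-t_j)^{2/3}-(1-t_it_j)^{2/3}}{1-t_it_j}.\tag{20}$$

Take $t_j=1-\eta e^{2jh}$ and $d_j=e^{jh/3}$ with $h>0$. Multiply the right sides of (19) and (20) by $\eta^{1/3}$ and let $\eta\to0$. They tend to $\sum_{i,j}K_1((i-j)h)$ and $\sum_{i,j}K_2((i-j)h)$, where

$$K_1(x)=\frac1{2\cosh x},\qquad K_2(x)=\frac{\cosh(2x/3)}{\cosh x}-(2\cosh x)^{-1/3}.$$

Both kernels are continuous and decay exponentially. Let $n\to\infty$ and then $h\to0$. The ratio of the two sums tends to

$$\frac{\int_{\mathbb R}K_1}{\int_{\mathbb R}K_2}=\frac{\pi/2}{2\pi-\Gamma(1/6)^2/(2\Gamma(1/3))}=\frac{1.57079\ldots}{0.50032\ldots}>3.13.$$

Here we used the standard integrals

$$\int_{\mathbb R}\frac{\cosh sx}{\cosh x}\,dx=\frac{\pi}{\cos(\pi s/2)},\qquad\int_{\mathbb R}(2\cosh x)^{-2s}\,dx=\frac{\Gamma(s)^2}{2\Gamma(2s)}\qquad(0<s<1).$$

Thus suitable $h$, $n$, $\eta$ and $m$ satisfy the hypothesis of Lemma 7 with $\gamma=3.1$.

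*Part 3.* Let the only unstable pole be $\lambda=1/t$, where $t=1-\eta$. For $D\ge2$ take

$$p_1=\varepsilon,\qquad p_D=\varepsilon\eta^2,\qquad p_0=1-\varepsilon(1+\eta^2).$$

For small $\varepsilon$ we have $p_0>1/2$, so $H$ has no zero in $|w|\le1$. Only the terms $j=0,1$ occur in (8), and

$$c_0\le\varepsilon(1+\eta^2),\qquad0\le\psi_0(t)\le\frac{\eta(1+\eta)}{1+\eta^2},\qquad c_1\le\varepsilon\eta^2,\qquad0\le\psi_1(t)\le1.$$

Hence

$$J_A\le\bar J:=2\varepsilon\eta^2(1+\eta)^2\|f\|^2.$$

Let $q(1)=1$, $q(D)=\eta^2$ and $q(l)=0$ otherwise. On the unit circle $|\Phi|^2\ge\varepsilon p_0|\Phi_q|^2$. By (15), $J_L\ge\varepsilon p_0\Phi_q(t)^2\|f\|^2$.

The logarithm under the integral in (15) is $\Psi(\theta,D\theta)$, where

$$\Psi(\theta,\phi)=\log\big(|1-e^{\mathrm i\theta}|^2+4\eta^2s^2\big),\qquad s=|\sin(\phi/2)|.$$

This function is continuous for $\theta\ne0$ and is dominated by an integrable function of $\theta$ alone. By trigonometric approximation in $\phi$ and the Riemann–Lebesgue lemma, the limit as $D\to\infty$ is obtained by averaging over $\phi$.

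For fixed $\phi$, (16) shows that the Poisson integral equals $2\log(\eta(2s+1/a))$ for some $a\in[1,1+2\eta]$. Now $2s+1/a\ge(1+2s)/a$, and $1+2s\ge3^s$ on $[0,1]$. The mean of $s$ is $2/\pi$. Consequently

$$\lim_{D\to\infty}\Phi_q(t)^2\ge\frac{3^{4/\pi}\eta^2}{(1+2\eta)^2}.$$

Since $3^{4/\pi}>4.04$, we can fix $\eta$ and $D$ so that $J_L\ge2.02\,p_0\bar J$.

Finally, $\|f\|^2=(\lambda^2-1)\lambda^{2r-2}/H(t)^2$. Let $r\to\infty$, with $\varepsilon$ the constant multiple of $\lambda^{-2r}$ for which $\bar J\to0.995$. Then $p_0\to1$, and for large $r$ we have $J_A<1$ and $J_L>2$. ∎

Combining Theorems 1 and 3 with Lemmas 2 and 3 gives the two exact answers.

**Corollary 2.** *Consider the systems satisfying Assumptions 1–3 that have one unstable pole and nonincreasing $|\alpha_i|$. Each of them that is stabilizable with acknowledgments is LTI stabilizable with three copies. Two copies are not always enough, even if the mean channel is minimum phase.*

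**Corollary 3.** *Consider the systems satisfying Assumptions 1–3 that have nonnegative nonincreasing weights and unimodal $(\alpha_ip_i)$. Each of them that is stabilizable with acknowledgments is LTI stabilizable with four copies. Three copies are not always enough.*

## 6. Numerical Examples

### 6.1 Decreasing weights

The second example of [9] has unstable poles $1.1$ and $1.2$, delay probabilities $(0.6,0.3,0.1)$ and weights $(0.6,0.4,0)$. With $A=\operatorname{diag}(1.1,1.2)$ and $B=(1,1)^{\mathsf T}$,

$$X=\begin{bmatrix}2.1504&-2.9568\\-2.9568&4.5056\end{bmatrix},\qquad H=0.36+0.12w,\qquad\Phi\approx0.3188-0.1355w.$$

The data in (8) are $c_0=0.24$, $\psi_0=0.6-0.3w$, $c_1=0.075$ and $\psi_1=0.4$. Lemma 1 gives the following values.

| Relative degree $r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $J_L$ | 0.173 | 0.295 | 0.496 | 0.819 | 1.332 |
| $J_A$ | 0.168 | 0.287 | 0.482 | 0.796 | 1.295 |

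Acknowledgments lower the index by about three percent. The loss of stabilizability at $r=5$, found in [9] for LTI controllers, therefore holds for all causal controllers. An LTI controller with two copies restores stabilizability at $r=5$.

### 6.2 Increasing weights

Let $P=z^{1-r}/(z-2)$, $p_0=p_1=1/2$, $\alpha_0=1$ and $\alpha_1=2$. Then $H=\tfrac12+w$, $\Phi=1-\tfrac12w$ and $\psi_0=1-2w$. Thus

$$J_A=0,\qquad J_L=27\cdot4^{r-3}.$$

The larger weight compensates exactly for the growth of the unstable mode during the delay. A controller that knows that a packet is in flight can simply wait for it. For $r=1$, the control in Lemma 3 is

$$u(k)=-\tfrac32\xi(k),\qquad\xi(k)=x(k)+\mathbf 1\{\tau_{k-1}=1\}u(k-1),$$

and it gives $\xi(k+1)=\tfrac12\xi(k)+v(k)$. An LTI controller needs $2$, $7$ and $28$ copies for $r=1$, $2$ and $3$, respectively.

## 7. Conclusion

We have compared LTI control without acknowledgments and arbitrary causal control with acknowledgments, for minimum phase plants over a random delay channel with a fixed linear receiver. Under Assumptions 1–3, the two stabilizability indices stay within a constant factor for all plants and delay distributions exactly when the moduli of the weights are nonincreasing. For such weights, three copies of each packet replace acknowledgments if there is one unstable pole. Four copies do so for every plant if the weights are also nonnegative and the mean impulse response is unimodal. Neither number can be lowered in its class.

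Two questions remain open. The best constant in part 1 of Theorem 1 exceeds $3.1$, but we do not know whether it is at most $4$. We also do not know whether three copies always suffice when the weights have nonincreasing moduli and the mean channel is minimum phase.
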